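# Structural Independence as a Limit of the Finite Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional independence between functions of an independent family $U=(U_i)_{i\in I}$ is *structural* if it does not depend on the laws of the $U_i$. Mayer's fundamental theorem characterizes it by the disjointness of two histories. Outside the finite case, these histories depend on a reference measure, and their definition itself contains a conditional independence.

We prove a fundamental theorem with combinatorial histories and no reference measure. Let the index set and the measurable spaces be arbitrary, and fix a random element $Z$. We construct nets of finite approximations $Z_\alpha$ of $Z$, and $X_\alpha$ of every random element $X$, that converge under all product measures at once. Then $X\perp\!\!\!\perp Y\mid Z$ holds for every product measure if and only if the finite histories of $X_\alpha$ and $Y_\alpha$ given $Z_\alpha$ are eventually disjoint. Structural independence is thus exactly the closure of its finite counterpart. The theorem also covers smaller classes of product measures, including Mayer's, where the finite histories converge to Mayer's history. Its main step proves Mayer's conjecture that disintegration is equivalent to approximability by finite rectangle partitions.

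Finally, an example shows that nets cannot be replaced by sequences. It also refutes a natural reading of Mayer's second conjecture, that the history for all product measures is a set function.

# 1 Introduction

We ask which conditional independences follow from the independence of a family of random elements, and whether each of them has a finite, combinatorial explanation.

Let $(\Omega,\mathcal A)=\bigotimes_{i\in I}(\Omega_i,\mathcal A_i)$ be an arbitrary product of nonempty measurable spaces, with projections $U_i$. For $K\subseteq I$ we write $\overline K$ for the complement, $U_K:\Omega\to\Omega_K$ for the projection, and $P_K$ for the marginal of a measure $P$. Product measures are always probability measures. An independent family on any other space is covered by passing to its law.

**In the following**, $X,Y,Z$ are random elements on $(\Omega,\mathcal A)$ with arbitrary codomains. Only the $\sigma$-algebras they generate matter.

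Let $\triangle^\times(\mathbb P)$ be the set of product measures equivalent to a product measure $\mathbb P$. Mayer [1] constructs a random index set $\mathcal H_{\mathbb P}(X|Z)$, the history, and proves

$$\forall P\in\triangle^\times(\mathbb P):X\perp\!\!\!\perp_P Y\mid Z\iff \mathcal H_{\mathbb P}(X|Z)\cap\mathcal H_{\mathbb P}(Y|Z)=\emptyset\quad\mathbb P\text{-a.s.}$$

Two things are lost compared with the finite theory. The first is that only one equivalence class of measures is treated at a time. We will treat the following classes.

**Definition 1.1** (admissible class): A nonempty set $\mathcal P$ of product measures is admissible if, for all $P,Q\in\mathcal P$, it contains $\triangle^\times(P)$ and the coordinatewise midpoint $P*Q:=\bigotimes_i\frac12(P_i+Q_i)$.

The class of all product measures is admissible. So are the class with atomless marginals, the class whose marginals have densities with respect to prescribed measures, and each $\triangle^\times(\mathbb P)$ (Lemma A.2).

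The second loss is that the history is defined through *disintegration*, the probabilistic condition $U_J\perp\!\!\!\perp_{\mathbb P}U_{\overline J}\mid Z$. On a finite space with full support, this just says that the fibres of $Z$ are rectangles. The following variant of [1, Example 8.1] shows that two obvious generalizations of this description fail.

**Example 1.2**: Let $\Omega_1=\Omega_2=\mathbb R\times\{0,1\}$, and let $\lambda$ be a product measure with a positive Lebesgue density. Fix $t\ne1$. For $z=(a,b)\in\mathbb R^2$ put

$$A_z=\{(a,0),(a+b,1)\},\qquad B_z=\{(b,0),(b+ta,1)\}.$$

The four points of $A_z\times B_z$ depend linearly on $z$, with determinants $1,1,1,1-t$. So these rectangles partition $\Omega$. Let $Z=z$ on $A_z\times B_z$. Given $Z=z$, the four points have probabilities proportional to the density of $\lambda$ times $1,1,1,|1-t|$. This law is a product exactly when $|1-t|=1$.

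For $t=-1$, all fibres are rectangles, but $U_1\perp\!\!\!\perp_\lambda U_2\mid Z$ fails.

For $t=2$, the independence holds throughout $\triangle^\times(\lambda)$, but no nontrivial discretization of $Z$ has rectangular fibres. Indeed, suppose a non-null event $\{Z\in D\}$ is a.s. a rectangle whose sides have layers $S_0,S_1$ and $T_0,T_1$. Then almost everywhere

$$1_D(a,b)=1_{S_0}(a)1_{T_0}(b)=1_{S_1}(a+b)1_{T_0}(b)=1_{S_0}(a)1_{T_1}(b+2a).$$

Hence $S_0+b=S_1$ up to nullsets for a.e. $b\in T_0$. By Steinhaus's theorem, $S_0$ is invariant up to nullsets under all translations, so it is conull. The same holds for $T_0$, and therefore for $D$.

We will see that $Z$ is nevertheless a *limit* of finite rectangle partitions when $t=2$. These partitions are not functions of $Z$. We obtain them by sampling finite boxes from the conditional laws and packing them with a hypergraph matching theorem.

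In Sections 2 and 3, we review earlier work and state the results we use. In Section 4, we introduce the mode of convergence, which depends only on nullsets. In Section 5, we construct the partitions and prove [1, Conjecture 10.1.3]. In Section 6, we prove our main result, the fundamental theorem for admissible classes (Theorem 6.3.1). In Section 7, we show that nets are necessary and discuss [1, Conjecture 10.6.1]. Section 8 lists open questions, and Appendix A collects facts about infinite product measures.

# 2 Related work

The finite fundamental theorem is due to Garrabrant [2]. Its relation to $d$-separation is developed in [3]. The closest work to ours is [1], whose theorem is an ingredient of our proof.

The mode of convergence we use is the classical strong convergence of $\sigma$-algebras [4, 5]. Vidmar [6] shows that it preserves conditional independence and is invariant under equivalent changes of measure. This gives the easy direction of our theorem. The new direction is that *every* structural independence is a limit of finite ones.

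Fractional partitions into rectangles are studied in communication complexity, where they correspond to the pseudotranscripts of [7]. We need actual partitions. Rounding fractional packings through hypergraph matchings is an idea we take from graph packing, see [8]. We use Kahn's form of the Frankl–Rödl–Pippenger theorem.

**Theorem 2.1** ([9, Theorem 1.2]): For all $r\in\mathbb N$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Suppose the edges of a finite hypergraph have size at most $r$ and carry weights $t(e)\ge0$ such that

$$\sum_{e\ni y}t(e)\le1,\qquad \sum_{e\ni y,y'}t(e)<\eta$$

for all vertices $y$ and all $y'\neq y$. Then there are at least $(1-\varepsilon)\sum_e t(e)$ pairwise disjoint edges.

The rounding of measurable sets in Lemma 5.3.3 follows the density argument in Elek and Szegedy's proof of the hypergraph removal lemma [10].

# 3 Overview of the finite and the dominated theory

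**Definition 3.1** (grid, elementary): A grid is a family $V=(V_i)_{i\in I}$, where $V_i$ is a measurable finite-valued function of $U_i$ and all but finitely many $V_i$ are constant. An event is elementary if it is a union of fibres of a grid. A random element is elementary if it generates a finite partition into elementary events. We call the nonempty parts of this partition its cells.

Finitely many elementary random elements are functions of a common grid, so they live on a finite product space.

**Definition 3.2** (splitting, finite history): A set $J\subseteq I$ splits $C\subseteq\Omega$ if $C=U_J(C)\times U_{\overline J}(C)$. Let $X,Z$ be elementary and let $C$ be a cell of $Z$. We say that $J$ generates $X$ on $C$ if $J$ splits $C$ and $X|_C$ is a function of $U_J|_C$. The finite history $h(X|Z):\Omega\to\mathfrak P(I)$ takes on $C$ the smallest such $J$ as its value. For elementary $X,Y,Z$ we write

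$$X\perp_{\rm fin}Y\mid Z\quad:\Longleftrightarrow\quad h(X|Z)\cap h(Y|Z)=\emptyset\text{ everywhere on }\Omega.$$

These are the notions of [2, 3], and they involve no measure. To see that the smallest set exists, let $\omega_J\omega'$ agree with $\omega$ on $J$ and with $\omega'$ elsewhere. Then $J$ splits $C$ exactly when $C$ is closed under this operation. The identity $\omega_{J\cap K}\omega'=(\omega_J\omega')_K\omega'$ shows that the splitting sets form a Boolean algebra and that the generating sets are closed under intersection. Moreover, some finite set generates.

If $P$ is a product measure and $J$ splits a non-null elementary event $C$, then

$$P(\cdot\mid C)=P_J(\cdot\mid U_J(C))\otimes P_{\overline J}(\cdot\mid U_{\overline J}(C)).\tag{1}$$

Hence $X\perp_{\rm fin}Y\mid Z$ implies $X\perp\!\!\!\perp_PY\mid Z$ for every product measure $P$.

**Definition 3.3** (random index set, disintegration [1]): A random index set is a map $J:\Omega\to\mathfrak P(I)$ for which all events $\{i\in J\}$ are measurable. The $\sigma$-algebra $\sigma(U_J)$ is generated by the events $\{i\in J,U_i\in B\}$. We say that $J$ disintegrates $Z$ under $P$ if $J$ is $\sigma(Z)$-measurable and $U_J\perp\!\!\!\perp_PU_{\overline J}\mid Z$.

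For elementary $Z$, we say that $J$ *splits $Z$* if it is constant on each cell and its value there splits the cell. By (1), such a $J$ disintegrates $Z$ under every product measure.

**Theorem 3.4** ([1, Lemma 5.3 and Theorems 5.10, 6.3.4, 6.4.1]): Let $P$ be a product measure.

1. Among the $J$ that disintegrate $Z$ under $P$ and satisfy $\sigma(X)\subseteq\sigma(U_J,Z)$ up to nullsets, there is an a.s. smallest one. It is denoted $\mathcal H_P(X|Z)$.
2. The event $\{i\in\mathcal H_P(X|Z)\}$ is a.s. a countable union of events $\{Q(A|Z)\neq Q'(A|Z)\}$, where $A\in\sigma(X)$ and $Q,Q'\in\triangle^\times(P)$ differ only in the $i$-th factor.
3. $X\perp\!\!\!\perp_QY\mid Z$ holds for all $Q\in\triangle^\times(P)$ if and only if $\mathcal H_P(X|Z)$ and $\mathcal H_P(Y|Z)$ are a.s. disjoint.

As in [1], almost sure relations between random index sets are understood for each index separately.

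# 4 Convergence of random elements

**Definition 4.1** (convergence): For a probability measure $P$ and $A\in\mathcal A$, let

$$d_{P,A}(Z,Z'):=\mathbb E_P\big|P(A|Z)-P(A|Z')\big|.$$

A net $Z_\alpha$ converges to $Z$ under $P$ if $d_{P,A}(Z_\alpha,Z)\to0$ for all $A$. It converges under $\mathcal P$ if it converges under every $P\in\mathcal P$. Random index sets converge, $J_\alpha\to J$, if $P(\{i\in J_\alpha\}\triangle\{i\in J\})\to0$ for all $i$. Tuples converge componentwise.

Since $d_{P,A}\le d_{P,A'}+2P(A\triangle A')$, it suffices to test elementary $A$. By density, convergence also gives $\mathbb E_P(f|Z_\alpha)\to\mathbb E_P(f|Z)$ in $L^1$ for every integrable $f$.

For a net of algebras $\mathcal R_\alpha\subseteq\mathcal A$, put

$$\liminf\mathcal R_\alpha:=\Big\{A\in\mathcal A:\inf_{A'\in\mathcal R_\alpha}P(A\triangle A')\to0\Big\}.$$

This is an algebra that is closed under limits in measure. It is therefore a $\sigma$-algebra containing the nullsets. The next lemma records facts from [4, 6] in the form we need.

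**Lemma 4.2**: Let $Z_\alpha\to Z$ under $P$.

1. If $Q\ll P$, then $Z_\alpha\to Z$ under $Q$.
2. $\sigma(Z)\subseteq\liminf\sigma(Z_\alpha)$.
3. If $\mathcal F_\alpha\perp\!\!\!\perp_P\mathcal G_\alpha\mid Z_\alpha$ for all $\alpha$, then $\liminf\mathcal F_\alpha\perp\!\!\!\perp_P\liminf\mathcal G_\alpha\mid Z$.

*Proof*: 1. With $f=dQ/dP$ we have $Q(A|Z_\alpha)=\mathbb E_P(f1_A|Z_\alpha)/\mathbb E_P(f|Z_\alpha)$. Numerator and denominator converge in $Q$-measure, and the limiting denominator is $Q$-a.s. positive. The quotients are bounded, so they converge in $L^1(Q)$.

2. For $A\in\sigma(Z)$, the event $A_\alpha=\{P(A|Z_\alpha)>\frac12\}$ satisfies $P(A\triangle A_\alpha)\le2d_{P,A}(Z_\alpha,Z)$.

3. If $P(A\triangle A_\alpha)\to0$, then $P(A_\alpha|Z_\alpha)\to P(A|Z)$ in $L^1$. So we can pass to the limit in $P(A_\alpha\cap B_\alpha|Z_\alpha)=P(A_\alpha|Z_\alpha)P(B_\alpha|Z_\alpha)$. □

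By part 1, convergence under $P$ depends only on the nullsets of $P$. For sequences we can make this explicit, as asked in [6, Question 4.7]. The criterion is a variant of one in [5].

**Lemma 4.3**: A sequence $Z_n$ converges to $Z$ under $P$ if and only if the following hold for every subsequence $(n_j)$.

1. For each $A\in\sigma(Z)$ there are $A_j\in\sigma(Z_{n_j})$ such that a subsequence of $1_{A_j}$ converges a.s. to $1_A$.
2. If $f_j:\Omega\to[0,1]$ is $\sigma(Z_{n_j})$-measurable and $(f_1+\dots+f_j)/j\to f$ a.s., then $f$ has a $\sigma(Z)$-measurable version.

*Proof*: '$\Rightarrow$': The first condition follows from Lemma 4.2. For the second, let $g=f-\mathbb E(f|Z)$. Then $\mathbb E(f_jg)=\mathbb E(f_j\mathbb E(g|Z_{n_j}))\to0$. Hence $\mathbb E g^2=\mathbb E(fg)=0$.

'$\Leftarrow$': Fix $A\in\mathcal A$. Every subsequence of $P(A|Z_n)$ has a further subsequence $f_j$ with a weak limit $f$ in $L^2$. By Komlós's theorem [11], an $L^1$-bounded sequence has a subsequence with a.s. convergent averages. So the second condition makes $f$ measurable with respect to $\sigma(Z)$. The first gives $\mathbb E(f1_B)=P(A\cap B)$ for $B\in\sigma(Z)$, so $f=P(A|Z)$. Finally, $\mathbb Ef_j^2=\mathbb E(f_j1_A)\to\mathbb E(f1_A)=\mathbb Ef^2$, so $f_j\to f$ in norm. □

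# 5 Construction of rectangle partitions

**In this section**, $P$ is a fixed product measure. A *colouring* is a map $\kappa:I\to[k]:=\{1,\dots,k\}$. A set is a *$\kappa$-box* if it is a Cartesian product over the colour classes. Every union of colour classes then splits it. We write $\|\cdot\|$ for the $\ell^1$-norm.

## 5.1 Packing boxes

Let $B_1,\dots,B_d$ partition $I$. For each $l$, let $\mathcal C_l$ be a nonempty finite family of disjoint non-null elementary subsets of $\Omega_{B_l}$, on each of which $P_{B_l}$ is atomless. Let $\mathcal C$ be the family of products $x=x_1\times\dots\times x_d$ with $x_l\in\mathcal C_l$. Fix integers $1\le k\le d$ and $s\ge2$.

**Definition 5.1.1** (pattern): A pattern $p$ consists of a surjection $\chi:[d]\to[k]$ and sets $c_{l,j}\in\mathcal C_l$ for $l\in[d]$, $j\in[s]$. Its corners are the sets

$$\prod_{l}c_{l,\mathbf j(\chi(l))}\in\mathcal C,\qquad \mathbf j\in[s]^k.$$

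We write $e_p$ for the distribution of the corner when $\mathbf j$ is uniform. We write $\kappa_p$ for the colouring that gives $B_l$ the colour $\chi(l)$.

**Lemma 5.1.2** (packing): Let $w\ge0$ be a weight on patterns such that $\sum_pw(p)e_p(x)\le P(x)$ for all $x\in\mathcal C$. Let $\varepsilon>0$. Then there are finitely many disjoint non-null elementary sets of total measure at least $(1-\varepsilon)\sum_pw(p)$, such that each of them, $R$, has a pattern $p$ with $w(p)>0$ for which

- $R$ is a $\kappa_p$-box contained in the union of the corners of $p$, and
- $\sum_{x\in\mathcal C}|P(x|R)-e_p(x)|\le\varepsilon$.

*Proof*: We may assume $w\neq0$. Let $\rho>0$ be small. Implied constants below do not depend on $\rho$. Cut each $c\in\mathcal C_l$ into $\lfloor P_{B_l}(c)/\rho\rfloor$ measurable *pieces* of measure $\rho$ and a remainder. Our vertices are the products of $d$ pieces, one for each $l$. Let $N_x$ be the number of vertices inside $x\in\mathcal C$. Then $\theta:=\min_xN_x\rho^d/P(x)$ tends to $1$ as $\rho\to0$.

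Given a pattern $p$, choose pieces $r_{l,j}\subseteq c_{l,j}$ uniformly and independently. With probability $1-O(\rho)$, the pieces $r_{l,1},\dots,r_{l,s}$ are distinct for every $l$. In that case we say that $p$ *yields* the edge consisting of the $s^k$ vertices $\prod_lr_{l,\mathbf j(\chi(l))}$. Their union is

$$R=\prod_{a\in[k]}\ \bigcup_{j\in[s]}\ \prod_{l:\chi(l)=a}r_{l,j}.$$

This is a $\kappa_p$-box of measure $s^k\rho^d$, and $P(x|R)=e_p(x)$ for all $x$. Put

$$t(e):=\theta s^{-k}\rho^{-d}\sum_pw(p)\Pr(p\text{ yields }e).$$

A given vertex $y\subseteq x$ lies in the edge yielded by $p$ with probability at most $s^ke_p(x)/N_x$. Therefore

$$\sum_{e\ni y}t(e)\le\theta\rho^{-d}P(x)/N_x\le1.$$

Two distinct vertices of an edge occur at positions $\mathbf j\ne\mathbf j'$. Since $\chi$ is surjective, prescribing both fixes at least $d+1$ of the independent choices. Hence $\sum_{e\ni y,y'}t(e)=O(\rho)$, uniformly in $y\neq y'$. Finally,

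$$s^k\rho^d\sum_et(e)=\theta(1-O(\rho))\sum_pw(p).$$

For small $\rho$, Theorem 2.1 now gives disjoint edges whose unions have total measure greater than $(1-\varepsilon)\sum_pw(p)$.

Keeping these edges fixed, replace the finitely many pieces by disjoint elementary subsets of the same members of $\mathcal C_l$, with measures sufficiently close to $\rho$. This preserves disjointness and the product structure, and it changes all measures arbitrarily little. □

## 5.2 Reductions

Let $J^1,\dots,J^m$ disintegrate $Z$ under $P$. Colour $i\in I$ by the set $\{l:i\in J^l\}$. This defines a $\sigma(Z)$-measurable random colouring $\kappa$ with $k=2^m$ colours.

**Proposition 5.2.1**: Let $F\subseteq I$ be finite, let $W$ be a grid that depends only on $U_F$, and let $0<\delta<1$. There are an elementary $Z'$ and a random colouring $\kappa'$, constant on the cells of $Z'$, such that each cell is a $\kappa'$-box and

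$$P(\kappa'|_F\ne\kappa|_F)\le\delta,\qquad d_{P,A}(Z,Z')\le\delta\quad\text{for all }A\in\sigma(W).$$

The proof occupies this subsection and the next. We begin with two reductions.

**Standard spaces.** Every real random variable on $\Omega$ is measurable with respect to countably many events $\{U_i\in B\}$. Applying this countably often, we find a countable $I_0\supseteq F$ and countable algebras $\mathcal B_i\subseteq\mathcal A_i$ for $i\in I_0$, such that the $\sigma$-algebra $\mathcal A_0$ they generate on $\Omega$ makes the following measurable:

- the grid $W$ and the colours $\kappa(i)$ for $i\in I_0$;
- a version of $P(A|Z)$ for each finite intersection $A$ of events $\{U_i\in B\}$ with $B\in\mathcal B_i$.

Replace $I$ by $I_0$, each $U_i$ by $(1_B(U_i))_{B\in\mathcal B_i}$, and $P$ by the law of this family. Replace $Z$ by the countable list of these colours and conditional probabilities. This does not change $P(A|Z)$ for $A\in\mathcal A_0$, so the sets $J^l\cap I_0$ still disintegrate $Z$. Elementary boxes pull back to elementary boxes. We may thus assume that $I$ is countable, and that all $\Omega_i$ and the codomain of $Z$ are standard Borel.

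Let $\nu^z$ be a regular conditional distribution of $U$ given $Z=z$, and let $\kappa^z$ be the colouring on $\{Z=z\}$. For a.e. $z$, the measure $\nu^z$ is carried by $\{Z=z\}$. Testing disintegration on countably many cylinders shows that, for a.e. $z$ and each $l$, it factorizes over $J^l$ and its complement. Hence $\nu^z$ is the product of its marginals on the colour classes of $\kappa^z$. We discard the exceptional $z$.

**Almost deterministic tails.** Let $\beta_i=\max_uP_i\{u\}$, and suppose $\sum_i(1-\beta_i)<\infty$. Given $\eta>0$, we can enlarge $F$ and choose $a\in\Omega_{\overline F}$ so that $G=\{U_{\overline F}=a\}$ has probability greater than $1-\eta$. Then $P'=P(\cdot|G)$ is a product measure carried by $\Omega_F\times\{a\}$. Its conditional laws $\nu^z(\cdot|G)$ still factorize over the colour classes.

For every sub-$\sigma$-algebra $\mathcal F$ we have $|P(A|\mathcal F)-P'(A|\mathcal F)|\le P(G^c|\mathcal F)$ a.s. on $G$. Hence $d_{P,A}\le d_{P',A}+3\eta$. A solution for $P'$ on $\Omega_F$ is therefore a solution for $P$, with errors larger by at most $3\eta$.

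Two cases remain:

- **(A)** $\sum_i(1-\beta_i)=\infty$.
- **(B)** $I=F$ is finite.

## 5.3 Regions and tiles

Put $\varepsilon=\delta/12$. Choose successively finer grids $V^n$ that refine $W$ and together generate $\mathcal A$. In case (B), we also require that the set of point masses of each $P_i$ is a union of cells of $V^1_i$.

For an event $E$, let $E^n$ be the union of the non-null cells $x$ of $V^n$ with $P(E|x)>\frac12$. Martingale convergence gives $P(E\triangle E^n)\to0$. Disjoint events give disjoint sets $E^n$, so we can tile them separately.

**Definition 5.3.1** (region, tile): A region is a non-null event $E=\{Z\in D\}$, together with a colouring $\kappa_E$ of $F$ and a distribution $q_E$, such that

$$\kappa^z|_F=\kappa_E\quad\text{and}\quad\|\nu^z(W\in\cdot)-q_E\|\le\varepsilon\qquad\text{for all }z\in D.$$

A tile for $E$ is a non-null elementary set $R$ that is a box for some colouring extending $\kappa_E$ and satisfies $\|P(W\in\cdot|R)-q_E\|\le5\varepsilon$. The region is tileable if, for all large $n$, the set $E^n$ contains finitely many disjoint tiles of total measure at least $(1-4\varepsilon)P(E)$.

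Since $F$ is finite and $W$ has finitely many values, finitely many disjoint regions cover almost all of $\Omega$.

We obtain patterns by sampling. Let $\nu$ be a product over at most $k$ colour classes, and let $u^1,\dots,u^s$ be independent samples from $\nu$. For a map $\mathbf j$ from colours to $[s]$, let $u^{\mathbf j}$ agree with $u^{\mathbf j(c)}$ on the class of each colour $c$. Each $u^{\mathbf j}$ has law $\nu$. Two of them are independent unless their index maps agree at some colour. So the frequency of an event among the $u^{\mathbf j}$ has variance at most $k/s$.

By Chebyshev's inequality, we can fix $s\geq 2$, depending only on $k$, $W$ and $\varepsilon$, with the following property. With probability at least $1-\varepsilon/2$, the empirical distribution of $W$ among the $u^{\mathbf j}$ is within $\varepsilon$ of its distribution under $\nu$. We call such a sample *accurate*. The same $s$ works on a subproduct $\Omega_S$, with $W_S$ in place of $W$.

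**Lemma 5.3.2**: In case (A), every region $E$ is tileable.

*Proof*: Draw $z$ from the law of $Z$ given $E$. Then sample as above from $\nu^z$ with the colouring $\kappa^z$. Unconditionally, each $u^{\mathbf j}$ has law $P(\cdot|E)$. Call the sample *good* if it is accurate and all $u^{\mathbf j}$ lie in $E^n$. For large $n$, this has probability at least $1-\varepsilon$.

Fix such an $n$ and a finite $F'\supseteq F$ containing the coordinates on which $V^n$ depends. Partition $I$ into $d=|F'|+k$ parts $B_l$, on each of which $\sum(1-\beta_i)$ diverges. Arrange that each of the first $|F'|$ parts contains exactly one element of $F'$. Every $P_{B_l}$ is atomless, because $\prod_{i\in B_l}\beta_i=0$. Let $\mathcal C_l$ consist of the non-null cells of $V^n_{B_l}$.

The sample a.s. determines a pattern. Give the part containing $i\in F'$ the colour $\kappa^z(i)$, give the last $k$ parts the colours $1,\dots,k$, and let $c_{l,j}$ be the cell containing $u^j_{B_l}$. The corner at $\mathbf j$ is then the cell of $V^n$ containing $u^{\mathbf j}$. Put

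$$w(p)=P(E)\Pr(\text{the sample is good and has pattern }p).$$

Then $\sum_pw(p)e_p(x)\le P(E)P(x|E)\le P(x)$. Lemma 5.1.2 gives disjoint boxes inside $E^n$, of total measure at least $(1-\varepsilon)^2P(E)$, whose colourings extend $\kappa_E$. On each box, the distribution of $W$ is within $\varepsilon$ of the empirical distribution of a good sample. It is therefore within $3\varepsilon$ of $q_E$. □

In case (B) there are no spare coordinates, and point masses cannot be cut into pieces. We show that, in the directions where point masses matter, the conditional laws already come from boxes of positive measure.

**Lemma 5.3.3**: In case (B), every region is, up to a nullset, a countable disjoint union of tileable regions.

*Proof*:

*Step 1: subdivision.* On a region the colouring is constant, since $F=I$. Call its nonempty colour classes *blocks*. For a block $b$, let $D_b$ be the countable set of point masses of $P_b$. After a countable subdivision, we may assume that each block is of one of two kinds throughout the region $E$:

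- *thin*: $\nu^z_b(D_b)=0$ for all $z$;
- *thick*: there is a fixed $a_b\in D_b$ with $\nu_b^z\{a_b\}>0$ for all $z$.

Let $S$ and $T$ be the unions of the thin and the thick blocks, and let $a=(a_b)_b\in\Omega_T$. An empty product is understood as a one-point space. Put $g(z)=P_T\{a\}/\nu^z_T\{a\}$. Subdividing again, we may assume $\gamma\le g\le(1+\varepsilon)\gamma$ for a constant $\gamma>0$. We show that such a region $E$ is tileable.

*Step 2: the sections of $E$.* For $v\in\Omega_S$, write $E_v\subseteq\Omega_T$ for the section. The measure $\nu^z=\nu_T^z\otimes\nu_S^z$ is carried by $\{Z=z\}$, and $\nu^z_T\{a\}>0$. So $Z(a,v)=z$ for $\nu^z_S$-a.e. $v$.

Under $P(\cdot|E)$, the conditional law of $U_T$ given $U_S=v$ is therefore $\nu_T^{Z(a,v)}$. By Fubini's theorem it is also $P_T(\cdot|E_v)$. Thus, for a.e. $z$ in the region and $\nu^z_S$-a.e. $v$,

$$P_T(\cdot\mid E_v)=\nu_T^z\qquad\text{and}\qquad P_T(E_v)=g(z).\tag{2}$$

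The second identity follows by evaluating the first at $\{a\}$.

Let $b$ range over the thick blocks and the empty set, and put $G_b=\{P(E|U_{b\cup S})>0\}$. By (2), for a.e. $v$ with $P_T(E_v)>0$, the density $1_{E_v}/P_T(E_v)$ is the product of its marginal densities on the thick blocks. Comparing the sets where the two sides are positive gives $E=\bigcap_bG_b$ a.s.

*Step 3: rounding.* Let $G_b^n$ be the union of the non-null cells of $V^n_{b\cup S}$ on which $G_b$ has conditional probability greater than $1-\frac1{2(|I|+1)}$. Put $G^n=\bigcap_bG_b^n$. Then:

- $G^n\subseteq E^n$, by independence of the coordinates and the union bound;
- $P(G^n\triangle E)\to0$, by martingale convergence;
- every section $(G^n)_v$ is an elementary product over the thick blocks, and it depends only on the $V^n_S$-cell of $v$.

If $S=\emptyset$, the single box $G^n$ is a tile of sufficient measure for large $n$. From now on, let $S\neq\emptyset$.

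*Step 4: sampling.* Draw $z$ from the law of $Z$ given $E$. Sample $v^1,\dots,v^s$ from $\nu_S^z$, and form the points $v^{\mathbf j}$ using the thin blocks as colour classes. Unconditionally, each $v^{\mathbf j}$ has law

$$\frac{P_T(E_v)}{P(E)}\,P_S(dv)\ \le\ \frac{(1+\varepsilon)\gamma}{P(E)}\,P_S(dv).\tag{3}$$

We will apply Lemma 5.1.2 on $\Omega_S$, with the thin blocks as parts and one colour for each. For a thin block $b$, each cell of $V^n_b$ is contained in $D_b$ or disjoint from it. Let $\mathcal C_b$ consist of the non-null cells disjoint from $D_b$. These are atomless, and a.s. each $v^j_b$ lies in one of them. So the sample determines a pattern $p$. The set

$$A_p:=\bigcap_{\mathbf j}(G^n)_{v^{\mathbf j}}$$

depends only on $p$ and is an elementary product over the thick blocks.

By (2), all sections $E_{v^{\mathbf j}}$ agree with $E_{v^1}$ up to nullsets and have measure $g(z)$. Using the law in (3), we obtain

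$$\mathbb E\left[\frac{P_T(A_p\triangle E_{v^1})}{g(z)}\right]\le s^k\,\frac{P(G^n\triangle E)}{P(E)}\longrightarrow0.$$

Call the sample *good* if it is accurate and $P_T(A_p\triangle E_{v^1})\le\varepsilon g(z)$. For large $n$, this has probability at least $1-\varepsilon$. For a good sample, (2) gives

$$P_T(A_p)\ge(1-\varepsilon)\gamma,\qquad\|P_T(W_T\in\cdot\mid A_p)-\nu^z(W_T\in\cdot)\|\le2\varepsilon.\tag{4}$$

*Step 5: packing.* Put

$$w(p)=\frac{P(E)}{(1+\varepsilon)\gamma}\Pr(\text{the sample is good and has pattern }p).$$

By (3), $\sum_pw(p)e_p(x)\le P_S(x)$. Lemma 5.1.2 gives disjoint boxes $R\subseteq\Omega_S$, each with a pattern $p$ that comes from a good sample.

The sets $A_p\times R$ are disjoint, lie in $G^n$, and are products over all blocks. On each of them, by (4) and accuracy, the distribution of $W$ is within $4\varepsilon$ of $\nu^z(W\in\cdot)$ for some $z$ in the region. So they are tiles. Their total measure is at least

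$$(1-\varepsilon)\gamma\cdot(1-\varepsilon)\sum_pw(p)\ \ge\ \frac{(1-\varepsilon)^3}{1+\varepsilon}P(E)\ \ge\ (1-4\varepsilon)P(E).\qquad\square$$

*Proof of Proposition 5.2.1*: By the last two lemmas, there are finitely many disjoint tileable regions of total probability at least $1-\varepsilon$. Choose $n$ so large that all of them can be tiled and $\sum_EP(E^n\setminus E)\le\varepsilon$. Tiles of different regions are disjoint, because the sets $E^n$ are.

Take a grid of which all tiles are unions of cells. Let the cells of $Z'$ be the tiles together with the grid cells outside them. Give each tile its colouring, and colour the remaining cells arbitrarily.

With probability at least $(1-4\varepsilon)(1-\varepsilon)-\varepsilon\ge1-6\varepsilon$, the outcome lies both in one of the regions and in a tile for that region. There $\kappa'|_F=\kappa|_F$, and the conditional distributions of $W$ given $Z$ and given $Z'$ differ by at most $6\varepsilon$. Hence $d_{P,A}(Z,Z')\le12\varepsilon=\delta$ for $A\in\sigma(W)$. □

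## 5.4 Disintegration

**Theorem 5.4.1** (disintegration is a limit of splitting): Let $P$ be a product measure, and let $J^1,\dots,J^m$ be $\sigma(Z)$-measurable random index sets. The following are equivalent.

1. Every $J^l$ disintegrates $Z$ under $P$.
2. There are a net of elementary $Z_\alpha$ and random index sets $J^l_\alpha$ that split $Z_\alpha$, such that $Z_\alpha\to Z$ and $J^l_\alpha\to J^l$ under $P$.

If $\mathcal A$ is countably generated up to nullsets, the net can be taken to be a sequence.

*Proof*: '$2\Rightarrow1$': The generators $\{i\in J^l,U_i\in B\}$ of $\sigma(U_{J^l})$ lie in $\liminf\sigma(U_{J^l_\alpha})$. The same holds for the complementary index sets. Now apply (1) and Lemma 4.2.

'$1\Rightarrow2$': Apply Proposition 5.2.1 to each $\alpha=(F,W,\delta)$. Let $J^l_\alpha$ be the set of indices whose $\kappa'$-colour contains $l$.

For the last claim, fix a sequence of elementary events that is dense in measure. At step $n$, let $\sigma(W)$ contain the first $n$ of them and let $\delta=1/(n+1)$. Let $F$ contain all coordinates used by $W,Z_1,\dots,Z_{n-1}$. For an index $i$ used by no $Z_n$, redefine $\{i\in J_n^l\}$ as $\{P(i\in J^l|Z_n)>\frac12\}$. This does not affect splitting, and it gives convergence at $i$ as in Lemma 4.2. □

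**Remark 5.4.2**: Together with Lemma 4.3, this proves [1, Conjecture 10.1.3]. In general $J$ has to be approximated along with $Z$, since $\{i\in J\}$ need not be elementary. For constant $J$, all atoms can be made measurable rectangles with respect to $J$ itself. To do so, regard $U_J$ and $U_{\overline J}$ as two coordinates, and cut the cells on which $J_\alpha\ne J$ into grid cells. Their total probability tends to zero.

# 6 The fundamental theorem for admissible classes

One direction is inherited from the finite theory.

**Theorem 6.1** (soundness): Suppose $X_\alpha\perp_{\rm fin}Y_\alpha\mid Z_\alpha$ for all $\alpha$, and $(X_\alpha,Y_\alpha,Z_\alpha)\to(X,Y,Z)$ under a product measure $P$. Then $X\perp\!\!\!\perp_PY\mid Z$.

*Proof*: Combine (1) with parts 2 and 3 of Lemma 4.2. □

For completeness, we first treat one measure and then combine several.

## 6.1 The history as a limit

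**Lemma 6.1.1** (lower semicontinuity): Let $X_\alpha\to X$ and $Z_\alpha\to Z$ under a product measure $P$, with $X_\alpha,Z_\alpha$ elementary. Then for every $i\in I$,

$$P\big(i\in\mathcal H_P(X|Z)\setminus h(X_\alpha|Z_\alpha)\big)\to0.$$

*Proof*: Let $A,Q,Q'$ be as in part 2 of Theorem 3.4, and put $f=Q(A|Z)-Q'(A|Z)$. It suffices to show that $P(f\ne0,\ i\notin h(X_\alpha|Z_\alpha))\to0$.

Choose $A_\alpha\in\sigma(X_\alpha)$ with $P(A\triangle A_\alpha)\to0$. By Lemma 4.2, $f_\alpha=Q(A_\alpha|Z_\alpha)-Q'(A_\alpha|Z_\alpha)$ converges to $f$ in $P$-measure. On a non-null cell with finite history $K$, formula (1) shows that $Q(A_\alpha|Z_\alpha)$ depends only on $Q_K$. Hence $f_\alpha=0$ a.s. on $\{i\notin h(X_\alpha|Z_\alpha)\}$, and the claim follows. □

**Lemma 6.1.2**: Let $P$ be a product measure and $X^1,\dots,X^m$ random elements. There is a net of elementary tuples $(Z_\alpha,X^1_\alpha,\dots,X^m_\alpha)$ converging to $(Z,X^1,\dots,X^m)$ under $P$ such that

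1. $h(X^l_\alpha|Z_\alpha)\to\mathcal H_P(X^l|Z)$ for each $l$;
2. $X^l_\alpha\perp_{\rm fin}X^{l'}_\alpha\mid Z_\alpha$ for all $\alpha$ whenever $\mathcal H_P(X^l|Z)$ and $\mathcal H_P(X^{l'}|Z)$ are a.s. disjoint.

*Proof*: Apply Theorem 5.4.1 to $J^l=\mathcal H_P(X^l|Z)$. From each $J^l_\alpha$, simultaneously remove all those $J^{l'}_\alpha$ for which $J^l\cap J^{l'}=\emptyset$ a.s. The resulting sets still split $Z_\alpha$ and still converge to $J^l$. For these pairs they are now disjoint everywhere.

Let $\mathcal R^l_\alpha$ be the algebra of elementary events whose indicator is, on each cell of $Z_\alpha$, a function of the coordinates in $J^l_\alpha$. It contains $\sigma(Z_\alpha)$ and the events $\{i\in J^l_\alpha,U_i\in B\}$. So $\liminf\mathcal R_\alpha^l$ contains $\sigma(U_{J^l},Z)$, and hence $\sigma(X^l)$.

Fix finitely many test events $A$ and $\eta>0$. Discretizing the functions $P(A|X^l)$ gives a finite-valued function $\tilde X$ of $X^l$ with $d_{P,A}(X^l,\tilde X)<\eta$ for these $A$. Its fibres lie in $\liminf\mathcal R^l_\alpha$. So there are $\mathcal R_\alpha^l$-measurable $\tilde X_\alpha$, with the same finite codomain, such that $P(\tilde X_\alpha\ne\tilde X)\to0$. Then $d_{P,A}(X^l,\tilde X_\alpha)<\eta$ for large $\alpha$, and $h(\tilde X_\alpha|Z_\alpha)\subseteq J_\alpha^l$.

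Adding the test events and $\eta$ to the index of the net, we obtain $X^l_\alpha\to X^l$ with $h(X^l_\alpha|Z_\alpha)\subseteq J^l_\alpha$. This gives claim 2. Together with Lemma 6.1.1 it gives claim 1. □

## 6.2 Several measures

If $I$ is infinite, two product measures need not be dominated by a third. However, when domination fails, we can tell them apart from coordinates that the approximations do not use.

**Lemma 6.2.1**: Let $\mathcal P$ be admissible, $\mathcal P_0\subseteq\mathcal P$ finite and nonempty, and $X^1,\dots,X^m$ random elements. There is a net of elementary tuples converging to $(Z,X^1,\dots,X^m)$ under $\mathcal P_0$ with the following property. Whenever $X^l\perp\!\!\!\perp_PX^{l'}\mid Z$ for all $P\in\mathcal P$, we have $X^l_\alpha\perp_{\rm fin}X^{l'}_\alpha\mid Z_\alpha$ for all $\alpha$.

*Proof*: Call two product measures *far apart* if they are mutually singular on $\sigma(U_{\overline F})$ for every finite $F$. If two members $P,Q$ of $\mathcal P_0$ are not far apart, replace them by $P*Q\in\mathcal P$, which dominates both by Lemma A.2. This process terminates. By part 1 of Lemma 4.2, we may thus assume that $\mathcal P_0=\{P^1,\dots,P^q\}$ consists of measures that are pairwise far apart.

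Fix finitely many elementary test events $A$ and $\eta>0$. For each $r\in[q]$, Lemma 6.1.2 gives an elementary tuple $(Z_r,X^1_r,\dots,X^m_r)$ within $\eta$ of $(Z,X^1,\dots,X^m)$ in the distances $d_{P^r,A}$. It satisfies the required finite independences by Theorem 3.4, since $\triangle^\times(P^r)\subseteq\mathcal P$.

Let $F$ be a finite set containing all coordinates used by these tuples and the test events. By mutual singularity, there is a partition of $\Omega$ in $\sigma(U_{\overline F})$ whose $r$-th part carries $P^r$. Approximate it by elementary events in the measure $\sum_rP^r$. This gives a grid $V$ depending only on $U_{\overline F}$ and a function $\tau$ of $V$, with values in $[q]$, such that $P^r(\tau\ne r)<\eta$ for all $r$. Put

$$Z'=(V,Z_\tau),\qquad X'^{\,l}=(V,X^l_\tau).$$

Under $P^r$, the grid $V$ is independent of $U_F$. So $P^r(A|Z')=P^r(A|Z_r)$ on $\{\tau=r\}$ for each test event, and $d_{P^r,A}(Z,Z')\le2\eta$. The same argument applies to $X'^{\,l}$.

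A cell of $Z'$ has the form $x\cap C$, where $x$ is a cell of $V$ on which $\tau=r$, and $C$ is a cell of $Z_r$. Every index set splits $x$. Hence a set that generates $X_r^l$ on $C$ also generates $X'^{\,l}$ on $x\cap C$. The required finite histories therefore remain disjoint. Letting the test events and $\eta$ vary gives the net. □

## 6.3 The fundamental theorem

**Theorem 6.3.1** (the fundamental theorem for admissible classes): Let $(\Omega,\mathcal A)$ be an arbitrary product of measurable spaces. Let $\mathcal P$ be an admissible class, for instance the class of all product measures, and let $Z$ be a random element.

There are a directed set, elementary $Z_\alpha\to Z$, and elementary $X_\alpha\to X$ for every random element $X$, all converging under $\mathcal P$, such that the following are equivalent for all $X$ and $Y$.

1. $X\perp\!\!\!\perp_PY\mid Z$ for every $P\in\mathcal P$.
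2. For all sufficiently large $\alpha$, $\ h(X_\alpha|Z_\alpha)\cap h(Y_\alpha|Z_\alpha)=\emptyset$ everywhere on $\Omega$.
3. $(X,Y,Z)$ is a limit under $\mathcal P$ of some net of elementary triples that satisfy $\perp_{\rm fin}$.

If $\mathcal P=\triangle^\times(\mathbb P)$, we can also arrange that $h(X_\alpha|Z_\alpha)\to\mathcal H_{\mathbb P}(X|Z)$ for every $X$. If in addition $\mathcal A$ is countably generated up to $\mathbb P$-nullsets, a sequence suffices in condition 3.

*Proof*: Let $\alpha$ consist of a nonempty finite set $\mathcal P_0\subseteq\mathcal P$, a finite set $\mathcal X$ of sub-$\sigma$-algebras, finite sets of test events and of indices, and a tolerance $\eta>0$. Order these by enlarging the sets and decreasing $\eta$.

Lemma 6.2.1 provides $Z_\alpha$, and $X_\alpha$ for $\sigma(X)\in\mathcal X$, within $\eta$ of their targets for all the chosen measures and test events. They satisfy $\perp_{\rm fin}$ for every pair from $\mathcal X$ that satisfies condition 1. For other $X$, let $X_\alpha$ be constant.

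These nets converge under $\mathcal P$, and $1\Rightarrow2$ holds by construction. The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ is Theorem 6.1.

For $\mathcal P=\triangle^\times(\mathbb P)$, convergence under $\mathcal P$ is the same as convergence under $\mathbb P$. So we can use Lemma 6.1.2 directly, and require in addition that the finite histories agree with $\mathcal H_{\mathbb P}$ at the chosen indices with probability at least $1-\eta$. In the countably generated case, countably many of the $d_{\mathbb P,A}$ define the topology, so sequences suffice. □

As in [1], the history of $X$, now the net $h(X_\alpha|Z_\alpha)$, is fixed once and serves for all $Y$. In condition 3, measures enter only through their nullsets.

# 7 A counterexample

One might hope to combine the histories $\mathcal H_P$ into a simpler object than a net. Conjecture 10.6.1 of [1] proposes a set function $\mathcal A\to\mathfrak P(I)$ that satisfies the fundamental theorem for all product measures and has each $\mathcal H_P$ as a kind of Radon–Nikodym derivative.

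The conjecture is stated informally. For fixed $Z$, we read it as requiring at least the following of the set functions $H_X$.

- **(D)** The derivative vanishes where the set function does. That is, if $i\notin H_X(A)$, then $i\notin\mathcal H_P(X|Z)$ holds $P$-a.s. on $A$, for every product measure $P$.
- **(S)** If $X\perp\!\!\!\perp_PY\mid Z$ for every product measure $P$, then $\Omega$ is a countable union of events $A$ with $H_X(A)\cap H_Y(A)=\emptyset$.

Example 8.2 of [1] rules out a random index set that *equals* every $\mathcal H_P$. Condition (D) asks only for an upper bound. We show that even this is incompatible with (S).

**Example 7.1**: Take Example 1.2 with $t=-1$, and enlarge the second factor to $\Omega_2=(\mathbb R\times\{0,1\})\sqcup\mathbb R^2$. The measure $\lambda$ gives the new part mass zero. The rectangles

$$C_z=A_z\times(B_z\cup\{z\}),\qquad z\in\mathbb R^2,$$

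are disjoint. Define the Borel map $Z:\Omega\to\mathbb R^2\sqcup\Omega$ by $Z=z$ on $C_z$, and $Z(\omega)=\omega$ elsewhere. Let $X=U_1$ and $Y=1_{\{U_2\in\mathbb R^2\}}$.

**Theorem 7.2**: In Example 7.1, the following hold.

1. $X\perp\!\!\!\perp_PY\mid Z$ for every product measure $P$.
2. No set functions $H_X,H_Y$ satisfy (D) and (S).
3. No sequence of elementary triples with $X_n\perp_{\rm fin}Y_n\mid Z_n$ converges to $(X,Y,Z)$ under all product measures.

*Proof*: 1. Let $D$ be the countable set of point masses of $P_1$. It suffices to cover $\Omega$ by countably many events of $\sigma(Z)$ and to check the independence on each.

On $\{Z\notin\mathbb R^2\}$ we have $Y=1$. On $\{Z\in\mathbb R^2,\ A_Z\cap D=\emptyset\}$ we have $Y=0$ a.s. by Fubini's theorem, because the section of this event at any $z\in\mathbb R^2\subseteq\Omega_2$ is $P_1$-null.

There remain the events $E=\{Z\in\mathbb R^2,\ x\in A_Z\}$ for $x\in D$. On $E$ we have $Z=Z(x,U_2)$, and each nonempty section of $E$ at $y\in\Omega_2$ equals $A_{Z(x,y)}$. So on $E$, the law of $U_1$ given $(U_2,Z)$ is $P_1(\cdot|A_Z)$. It depends only on $Z$. Hence even $U_1$ and $U_2$ are independent given $Z$ on $E$.

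2. Under $\lambda$, almost no conditional law given $Z$ is a product, by Example 1.2. So a disintegrating random index set a.s. takes only the values $\emptyset$ and $\{1,2\}$. Since $X$ is nondegenerate under these conditional laws, $\mathcal H_\lambda(X|Z)=\{1,2\}$ a.s.

Let $Q^z$ be the uniform distribution on $C_z$. It is a product measure under which $Z$ is constant and $Y$ is a nonconstant function of $U_2$. So $\mathcal H_{Q^z}(Y|Z)=\{2\}$ on $C_z$.

Every event $A$ with $\lambda(A)>0$ meets some $C_z$. By (D), it follows that $2\in H_X(A)\cap H_Y(A)$. This contradicts (S).

3. Suppose there is such a sequence. By Lemma 6.1.1 for $Q^z$, every point of $C_z$ has $2\in h(Y_n|Z_n)$ for all large $n$. The sets $C_z$ cover $\lambda$-almost all of $\Omega$, so dominated convergence gives $\lambda(2\in h(Y_n|Z_n))\to1$. Lemma 6.1.1 for $\lambda$ gives $\lambda(2\in h(X_n|Z_n))\to1$. Hence the two finite histories intersect for large $n$, a contradiction. □

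# 8 Further work

**Size of the approximations.** Our construction is an existence proof and gives no useful bound on the number of cells. It would be interesting to find the optimal rate for smooth $Z$, beginning with $t=2$ in Example 1.2.

**Several conditions at once.** In Theorem 6.3.1, the approximation of $X$ depends on $Z$. We do not know when finitely many structural independences with different conditioning elements can be preserved by a single approximation of each element.

# A Infinite product probability measures

For probability measures $\mu,\nu$, let $a(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ be their Hellinger affinity. It is multiplicative over finite products and concave in each argument. We use the following one-sided form of Kakutani's theorem.

**Theorem A.1** ([12]): Let $P,Q$ be product measures with $P_i\ll Q_i$ for all $i$ and $\prod_ia(P_i,Q_i)>0$. Then $P\ll Q$.

The usual proof applies for arbitrary $I$. Only countably many factors differ, the partial products of $\sqrt{dP_i/dQ_i}$ are Cauchy in $L^2(Q)$, and the square of their limit is a density.

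**Lemma A.2**: Let $P,Q$ be product measures. Either they are mutually singular on $\sigma(U_{\overline F})$ for every finite $F$, or both are absolutely continuous with respect to $P*Q$. If $P\sim Q$, then $P*Q\sim P$.

*Proof*: Let $a_i=a(P_i,Q_i)$. Suppose $\sum_i(1-a_i)=\infty$. Then the marginals on finite subsets of $\overline F$ have arbitrarily small affinity, which gives singularity.

Otherwise, concavity gives $a\big(P_i,\frac12(P_i+Q_i)\big)\ge\frac12(1+a_i)$, and these numbers have positive product. Theorem A.1 gives $P\ll P*Q$, and likewise $Q\ll P*Q$.

If $P\sim Q$, we are in the second case, and $\frac12(P_i+Q_i)\ll P_i$ for all $i$. So Theorem A.1 also gives $P*Q\ll P$. □
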